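\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\textit{Proof:}}{\hfill$\square$\par}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lower bounds for elementary trapping sets of odd size in variable-regular LDPC codes with girth 8, or with girth $4k$ and large column weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small an $(a,b)$ elementary trapping set (ETS) can be when its size $a$ is odd and its number $b$ of unsatisfied check nodes is less than the column weight $\gamma$. For girth at least 8 and every $\gamma\ge3$ we give the complete answer. For odd $a>2\gamma$, the least possible $b$ is $3\gamma-a-1$ if $a<\min\{5\lceil\gamma/2\rceil,3\gamma\}$, and it is $\gamma\bmod2$ otherwise. This also proves a conjecture of Ahanjideh, Ekim and Y{\i}ld{\i}z on triangle-free graphs. For girth at least 12 and sufficiently large $\gamma$ we prove that $a\ge3\gamma^2-4\gamma+3-b\gamma$. Equality is attained with $b=0$ whenever $\gamma-1$ is a prime power congruent to 1 modulo 4. For girth at least $4k$, with $k\ge3$ fixed and $\gamma\to\infty$, we prove that $a\ge(3-b/\gamma-o(1))\gamma^{k-1}$. In this regime a codeword of odd weight therefore has weight at least $3/2-o(1)$ times Tanner's tree bound.
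\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error floor of a low-density parity-check (LDPC) code is largely governed by small subgraphs of its Tanner graph, called trapping sets. An $(a,b)$ trapping set has $a$ variable nodes and $b$ check nodes of odd degree. It is elementary (an ETS) if all its check nodes have degree one or two. Throughout, codes are variable-regular with column weight $\gamma\ge3$.

In \cite{AS}, Amirzade and Sadeghi show that at girth 8 an ETS with $b/a<1$ has $a\ge2\gamma-1$. They also state the bound $b\ge\gamma$. That bound is correct at the odd size $2\gamma-1$, but at the even size $2\gamma$ the normal graph $K_{\gamma,\gamma}$ gives $b=0$. Parity matters here: at every odd size, $b\ge\gamma$ holds as long as the normal graph is bipartite. This suggests a question. \emph{How large must an ETS of odd size be in order to have fewer than $\gamma$ unsatisfied check nodes?}

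At girth $4k$, Tanner's tree bound \cite{Tanner} says that a nonzero codeword has weight at least
\[
M_0=2\sum_{i=0}^{k-1}(\gamma-1)^i=(2+o(1))\gamma^{k-1}.
\]
This is also the Moore bound for $\gamma$-regular graphs of girth $2k$. Bounds for trapping sets are derived from trees in \cite{HB}, from cages in \cite{DB}, and from Tur\'an numbers in \cite{AS,Xiong,Zhao}. To our knowledge, the parity of $a$ enters such bounds only through the congruence $b\equiv a\gamma\pmod 2$.

Special cases of the question have appeared in graph theory. For girth 8 and $b=0$, the theorem of Andr\'asfai, Erd\H{o}s and S\'os \cite{AES} gives $a\ge5\gamma/2$; see also \cite{CT}. For girth 8 and $b>0$, the question is the open part of a problem of Ahanjideh, Ekim and Y{\i}ld{\i}z \cite{AEY}. They solve that problem for $\gamma\le6$, and further small cases are computed in \cite{BET}. For $k\ge3$, Biggs and Ito \cite{BI} prove that a non-bipartite $\gamma$-regular graph of girth $2k$ has at least $M_0+\gamma-1$ vertices. This was recently improved to $(1+\frac1{2k})M_0$ in \cite{cage}, where the least order of such a graph is also discussed as a problem.

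In this paper we obtain the following bounds for an $(a,b)$ ETS with $a$ odd and $b<\gamma$.
\begin{itemize}
\item For girth at least 8 and $a<5\lceil\gamma/2\rceil$ we have $a+b\ge3\gamma-1$. Together with matching constructions, this determines which classes $(a,b)$ exist, for every $\gamma$ (Theorem~\ref{th:8}). It also proves the conjecture of \cite{AEY} (Corollary~\ref{co:aey}).
\item For girth at least 12 and sufficiently large $\gamma$ we have $a+b\gamma\ge3\gamma^2-4\gamma+3$ (Theorem~\ref{th:12}). This is attained exactly for infinitely many $\gamma$, both at $b=0$ and at $b=\gamma-2$ (Proposition~\ref{pr:12}).
\item For girth at least $4k$, with $k\ge3$ fixed and $\gamma\to\infty$, we have $a+b\gamma^{k-2}\ge(3-o(1))\gamma^{k-1}$ (Theorem~\ref{th:4k}). For large degree this replaces the factor $1+\frac1{2k}$ of \cite{cage} by $\frac32-o(1)$, whatever the value of $k$.
\end{itemize}
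The lower bounds hold for non-elementary trapping sets too.

Section II fixes the notation, and Section III collects the facts that do not depend on the girth. Section IV treats girth 8. Section V describes the structure of small ETSs at larger girth. It is applied to girth 12 in Section VI and to girth $4k$ in Section VII. Section VIII concludes.

\section{Preliminaries}
We write $d(v)$ and $N(v)$ for the degree and the neighbor set of a vertex $v$.

\begin{Definition}
The \emph{normal graph} $G=(V,E)$ of an ETS has the variable nodes as its vertices, and one edge for each check node of degree two.
\end{Definition}

\begin{Definition}
The \emph{deficiency} of $v\in V$ is $f(v)=\gamma-d(v)$, and $f(S)=\sum_{v\in S}f(v)$ for $S\subseteq V$. A vertex is \emph{full} if its deficiency is zero.
\end{Definition}

Thus $a=|V|$ and $b=f(V)$. If the Tanner graph has girth at least $4k$, then $G$ has girth at least $2k$. Conversely, every graph of maximum degree at most $\gamma$ and girth at least $2k$ arises in this way: put a check node on each edge, and attach $f(v)$ check nodes of degree one to each vertex $v$. We say that an ETS exists if it occurs in some Tanner graph with the given column weight and at least the given girth.

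\section{Properties of odd-size trapping sets which hold for every girth}
Part $(i)$ of the following lemma is from \cite{AS}.

\begin{lemma}\label{le:basic}
$(i)$ Every $(a,b)$ ETS satisfies $b=a\gamma-2|E|$.

\noindent$(ii)$ If $a$ is odd and $b<\gamma$, then the normal graph is not bipartite.

\noindent$(iii)$ If an $(a,b)$ trapping set exists with girth at least $g$, then so does an $(a,b)$ ETS.
\end{lemma}
\begin{pf}
$(i)$ Sum the degrees.

$(ii)$ If $X,Y$ is a bipartition with $|X|>|Y|$, then $f(X)=\gamma|X|-|E|\ge\gamma(|X|-|Y|)\ge\gamma$.

$(iii)$ Split each check node into check nodes of degree two and at most one check node of degree one. This preserves $a$ and $b$. A cycle of the new graph is a closed trail of the old one, so the girth does not decrease.
\end{pf}

By $(iii)$, our bounds for odd $a$ apply to all trapping sets, and in particular to codewords.

\section{ETSs of odd size for variable-regular LDPC codes with girth 8}
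For $a\le2\gamma$, Mantel's theorem shows that the least $b$ is $a\gamma-2\lfloor a^2/4\rfloor$, which is at least $\gamma$ when $a$ is odd. For even $a\ge2\gamma$, a regular bipartite graph gives $b=0$. Deleting an edge increases $b$ by two. The next theorem therefore completes the list of existing classes.

\begin{Theorem}\label{th:8}
Let $\gamma\ge3$ and let $a>2\gamma$ be odd. The least $b$ for which an $(a,b)$ ETS exists with girth at least 8 is $3\gamma-a-1$ if $a<\min\{5\lceil\gamma/2\rceil,3\gamma\}$, and $\gamma\bmod2$ otherwise.
\end{Theorem}
\begin{pf}
\emph{Constructions.} Let $a=2i+1<3\gamma$ and $p=i-\gamma+1$, so that $2p\le\gamma$. In $K_{i,i}$ mark $p$ vertices on each side. Delete all edges between marked vertices, and delete a $(p-1)$-regular bipartite graph on the unmarked vertices. Join a new vertex to the marked ones. The result is triangle-free and all the old vertices are full. Hence $b=\gamma-2p=3\gamma-a-1$.

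If $a$ is the least odd integer that is at least $5\lceil\gamma/2\rceil$, then \cite[Prop.~4.3]{AEY} gives a subgraph of a blown-up 5-cycle on $a$ vertices with $b=\gamma\bmod2$. It has disjoint independent sets $X,Y$ joined by at least $4/5$ of its edges, which is more than $\gamma(\gamma-2)$ edges. By K\"onig's theorem there is a matching of size $\gamma-1$ between $X$ and $Y$. Delete this matching and add two adjacent vertices $x,y$. Join $x$ to the matched vertices of $Y$, and $y$ to those of $X$. The new graph is triangle-free and has the same $b$. The sets $X\cup\{x\}$ and $Y\cup\{y\}$ allow us to repeat the step, so we reach every larger odd size. The only remaining case is $(\gamma,a)=(3,9)$, where we subdivide an edge of the cube.

\emph{Lower bound.} Lemma~\ref{le:basic}$(i)$ gives $b\equiv\gamma\pmod2$. Let $2\gamma<a<5\lceil\gamma/2\rceil$, put $c=3\gamma-a<\gamma$, and suppose that $b<c-1$. By parity,
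\[
b\le c-3 .
\]

\emph{Step 1: common neighbors.} Let $x\ne y$ have $t\ge1$ common neighbors, and put $h=f(x)+f(y)$. For a common neighbor $w$, the set $N(w)$ avoids $N(x)\cup N(y)$, which has $2\gamma-h-t$ elements. Hence $f(w)\ge c-h-t$. If $t<c-h$, then $b\ge h+t(c-h-t)\ge c-1$, which is false. Therefore
\begin{equation}\label{eq:codeg}
|N(x)\cap N(y)|\ge c-f(x)-f(y).
\end{equation}
The right side exceeds $b-h$, so some common neighbor is full.

\emph{Step 2: a full 5-cycle.} By Lemma~\ref{le:basic}$(ii)$ there is an odd cycle. Take a shortest one, of length $\ell\ge5$. By Step 1 we can replace its vertices one at a time by full vertices. The result is still a cycle, because it is a shortest odd closed walk. As in \cite{AES}, every vertex has at most two neighbors on this cycle. So $\ell\gamma\le2a\le10\lceil\gamma/2\rceil-2$. This is impossible for even $\gamma$. Thus $\gamma$ is odd, $b\ge1$, $\ell=5$, and $r=2a-5\gamma\in\{1,3\}$.

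Call the cycle $v_0\dots v_4$, with indices modulo 5. Let $A_i=N(v_{i-1})\cap N(v_{i+1})$, and let $B$ be the set of vertices in no $A_i$. Counting neighbors on the cycle gives $|B|\le r\le3$. We have
\[
A_{i-1}\cup A_{i+1}\subseteq N(v_i),\qquad N(x)\subseteq A_{i-1}\cup A_{i+1}\cup B\quad\text{for }x\in A_i .
\]
By \eqref{eq:codeg}, $|A_i|\ge c$ for all $i$. Hence also $|A_i|\le\gamma-c$.

\emph{Step 3: placing the vertices of $B$.} Suppose that $u\in B$ has neighbors $x\in A_i$ and $y\in A_{i+1}$. Then $y$ is a common neighbor of $u$ and $v_i$, so $u$ has at least $c-f(u)$ neighbors in $N(v_i)$. The vertex $x$ has at least $\gamma-f(x)-|N(x)\cap B|$ neighbors there, and none of them is adjacent to $u$. Thus
\[
b\ge f(u)+f(x)\ge c-|N(x)\cap B|\ge c-3\ge b.
\]
So $|B|=3$, $B\subseteq N(x)$ and $f(u)+f(x)=b$. Symmetrically, $B\subseteq N(y)$ and $f(u)+f(y)=b$. It follows that $f(u)=b$. The same argument now applies to all three vertices of $B$, which contradicts $b\ge1$.

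Each $u\in B$ has at least $\gamma-b-2>\gamma-c$ neighbors outside $B$. Hence it has neighbors in exactly two of the five sets, say $A_{i-1}$ and $A_{i+1}$. Add $u$ to the class of $A_i$, and call the enlarged classes $V_i$.

Suppose that adjacent vertices $u,u'\in B$ lie in $V_i\cup V_{i+2}$. Their neighbor sets are disjoint and avoid $A_i\cup A_{i+2}$. This last set has at least $\gamma-2$ elements, since $v_{i+1}$ is not adjacent to both $u$ and $u'$. Then $2\gamma-b\le a-\gamma+2$, so $b\ge c-2$, which is false. Therefore every edge joins two consecutive classes.

\emph{Step 4: counting missing edges.} Put $a_i=|V_i|\ge c$ and $e_i=a_{i-1}+a_{i+1}-\gamma\ge0$. Then $\sum e_i=r$ and
\[
a_i=a-2\gamma-e_{i+2}-e_{i+3}=c+r-e_{i+2}-e_{i+3}.
\]
The number of non-adjacent pairs between $V_i$ and $V_{i-1}\cup V_{i+1}$ is $w_i=e_ia_i+f(V_i)$. Each such pair is counted at both of its ends, so
\begin{equation}\label{eq:w}
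w_i\le w_{i-1}+w_{i+1},\qquad w_{i-1}+w_{i+1}\le w_{i-2}+w_i+w_{i+2}.
\end{equation}
If some $e_i>0$ has $e_{i-1}=e_{i+1}=0$, then \eqref{eq:w} gives $b\ge a_i\ge c$. Otherwise $r=3$, and up to symmetry there are two cases. If $e_0=2$ and $e_1=1$, then $b\ge2a_0-a_1=c+3$. If $e_4=e_0=e_1=1$, then $b\ge a_4+a_1-a_0=c+1$. Every case contradicts $b\le c-3$.
\end{pf}

Table~\ref{ta:8} lists the values for $\gamma\le10$. In particular, the class $(9,0)$ for $\gamma=4$, which appears in \cite[Table II]{AS}, does not exist.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$\gamma$&3&4&5&6&7&8&9&10\\ \hline
$a=2\gamma+1$&1&2&3&4&5&6&7&8\\ \hline
$a=2\gamma+3$&1&0&1&0&3&4&5&6\\ \hline
$a=2\gamma+5$&1&0&1&0&1&0&3&0\\ \hline
odd $a\ge2\gamma+7$&1&0&1&0&1&0&1&0\\ \hline
\end{tabular}
\caption{The least $b$ for ETSs of odd size with girth at least 8}\label{ta:8}
\end{table}

We now turn to the problem of \cite{AEY}. Let $F(\gamma,m)$ be the largest number of edges in a triangle-free graph with maximum degree at most $\gamma$ and matching number at most $m$. A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. Let $\zeta=\zeta(\gamma)$ be the least $i$ for which there is a factor-critical triangle-free graph on $2i+1$ vertices with maximum degree $\gamma$ and $b\le1$.

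We use two facts from \cite[Lemma 2.4, Cor.~3.5, Lemmas 4.5--4.7]{AEY}. First, $\gamma\le\zeta\le\frac52\lceil\gamma/2\rceil$. Second, some graph attaining $F(\gamma,m)$ has as its components only stars $K_{1,\gamma}$ and factor-critical graphs on $2i+1$ vertices with $\gamma\le i\le\zeta$. The following formula is conjectured there.

\begin{Corollary}\label{co:aey}
If $\gamma\ge3$ and $m=t\zeta+r$ with $0\le r<\zeta$, then
\[
F(\gamma,m)=\gamma m+t\lfloor\gamma/2\rfloor+\max\{0,r-\gamma+1\}.
\]
\end{Corollary}
\begin{pf}
Define the gain of a component with matching number $i$ to be its number of edges minus $\gamma i$. A star $K_{1,\gamma}$ has gain 0. A factor-critical component has gain at most $\lfloor\gamma/2\rfloor$, with equality exactly when $b\le1$. If $\gamma\le i<\zeta$, its gain is at most $i-\gamma+1$ by Theorem~\ref{th:8}.

Put $i_0=\gamma+\lfloor\gamma/2\rfloor-1$. For $\gamma\le i\le i_0$, the first construction in Theorem~\ref{th:8} has $2i+1$ vertices and $\gamma i+i-\gamma+1$ edges. Since $i_0<2\gamma$, the extremal graph for $m=i_0$ has a single factor-critical component, and its gain must be $\lfloor\gamma/2\rfloor$. Hence $\zeta\le i_0$. The formula is now attained by $t$ components of gain $\lfloor\gamma/2\rfloor$, together with $r$ stars if $r<\gamma$, or with our construction for $i=r$ if $r\ge\gamma$.

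For the upper bound, give $\zeta$ the value $\lfloor\gamma/2\rfloor$, and give each $i<\zeta$ the value $\max\{0,i-\gamma+1\}$. We must bound the total value of a list of such numbers with sum at most $m$. Replacing $i,i'\in[\gamma,\zeta)$ by $\zeta$ and $i+i'-\zeta$ does not decrease the total, because $\zeta-\gamma+1\le\lfloor\gamma/2\rfloor$. So we may assume that at most one number lies in $[\gamma,\zeta)$, and the bound follows.
\end{pf}

\section{The structure of small ETSs with girth at least 12}
In this section we show that a small normal graph with $b<\gamma$ is close to bipartite. For graphs whose order is asymptotic to $M_0$, a result of this kind is proved in \cite{KSV} for $k=3,4,6$. We need to reach $\frac32M_0$. The proof combines the odd-cycle count of \cite{AES} with a spectral weak regularity partition, as in \cite{FK,Sz}. Regularity methods for graphs without 4-cycles are developed in \cite{AKSV,CFSZ}.

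Fix $k\ge3$, and put $j=\lfloor k/2\rfloor$ and $D=\gamma^{k-1}$. We consider a sequence of normal graphs $G$ of girth at least $2k$ such that
\begin{equation}\label{eq:seq}
\gamma\to\infty,\qquad b<\gamma,\qquad \frac aD\to\mu<\frac{2k+1}{j+1}.
\end{equation}
Note that $3\le\frac{2k+1}{j+1}<4$. Asymptotic notation refers to this sequence and is uniform over the vertices. Vector norms are Euclidean, $\mathbf e_v$ is the unit vector at $v$, and $\mathbf 1$ is the all-one vector.

Let $T$ be the adjacency matrix of $G$ divided by $\gamma$, so that $\|T\|\le1$. Let $M(v)$ be the set of vertices at distance $k-1$ from $v$, and put $\theta(v)=d(v)/\gamma$.

\begin{lemma}\label{le:facts}
$(i)$ We have $|M(v)|=(\theta(v)+o(1))D$. In particular, $\mu>0$.

\noindent$(ii)$ Each $M(v)$ is independent, and $M(u)\cap M(v)=\emptyset$ if $u$ and $v$ are adjacent.

\noindent$(iii)$ For $s\ge k-1$, at most $\gamma^s/D$ non-backtracking walks of length $s$ join two given vertices. At most $s\gamma^{s-1}$ walks of length $s$ from a given vertex backtrack.

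\noindent$(iv)$ We have $\|T^{k-1}\mathbf e_v\|^2\le4^k/D$. Hence $T^m(v,v)\le4^k/D$ for $m\ge2k-2$, and $\tr T^{2k-2}=O(1)$.

\noindent$(v)$ We have $\|\mathbf 1-T^s\mathbf 1\|\le s$ for every $s\ge0$.
\end{lemma}
\begin{pf}
$(i)$ For $1\le i\le k-2$, the numbers $n_i$ of vertices at distance $i$ from $v$ satisfy $(\gamma-1)n_i-b\le n_{i+1}\le(\gamma-1)n_i$. Since $b<\gamma$, the graph has an edge, and one of its ends has $\theta>1/2$.

$(ii)$ There is no closed walk of length $2k-1$.

$(iii)$ A non-backtracking walk of length $k-1$ is determined by its ends, and a backtracking step is determined by the previous step.

$(iv)$ A closed walk of length $2k-2$ lies in a tree. It makes $k-1$ steps away from its start and $k-1$ forced steps back. So there are at most $4^kD$ such walks at $v$.

$(v)$ We have $\|\mathbf 1-T\mathbf 1\|\le b/\gamma<1$ and $\|T\|\le1$.
\end{pf}

\begin{lemma}\label{le:trace}
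Under \eqref{eq:seq}, $\tr T^m\to0$ for every fixed odd $m$.
\end{lemma}
\begin{pf}
The trace is zero for odd $m\le2k-1$. Let $m\ge2k+1$ and assume that $\tr T^{m-2}\to0$. Fix $0<\eta<1$. Constants below do not depend on $\eta$ unless a subscript says so.

\emph{Step 1: a partition.} Take an orthonormal eigenbasis of $T$. By Lemma~\ref{le:facts}$(iv)$, only $O_\eta(1)$ of its vectors $\phi$ have an eigenvalue of modulus at least $\eta$, and their entries are $O_\eta(D^{-1/2})$. Round these entries finely, and group together vertices with the same rounded values. This gives a partition of $V$ into $O_\eta(1)$ cells such that $\sum_\phi\|\phi-P\phi\|^2\le\eta^2$, where $P$ is the projection that averages over each cell. Then $\|(I-P)T\|\le2\eta$.

For $s,r\ge1$ with $s+r=m-2$ we have
\[
\tr T^{m-2}-\tr(PT^sPT^r)=\tr((I-P)T^{m-2})+\tr(PT^s(I-P)T^r).
\]
Each term on the right contains a factor $(I-P)T$ and $m-3\ge2k-2$ further factors $T$. H\"older's inequality for Schatten norms bounds it in modulus by $2\eta\tr T^{2k-2}$. Hence
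\begin{equation}\label{eq:tr}
\tr(PT^sPT^r)=O(\eta)+o(1).
\end{equation}

\emph{Step 2: smoothed neighborhoods.} Call a cell \emph{large} if it has at least $D/\sqrt\gamma$ vertices. The other cells contain $o(D)$ vertices in total. Define the nonnegative vector $p_x=T^jP\mathbf e_x$. Let $x$ lie in a large cell $C$. Since $2j\ge k-1$, Lemma~\ref{le:facts}$(v)$ and $(iii)$ give
\[
\langle\mathbf 1,p_x\rangle\ge1-\frac j{\sqrt{|C|}}=1-o(1),\qquad
\|p_x\|^2\le\frac1D+\frac{2j}{\gamma|C|}=\frac{1+o(1)}D.
\]
Fix $0<\delta<1/4$ with $(2k+1)(1-4\delta)^2>(j+1)\mu$, and let $S_x=\{w:p_x(w)\ge\delta/D\}$. The entries of $p_x$ outside $S_x$ sum to at most $4\delta$. By Cauchy--Schwarz, $|S_x|\ge((1-4\delta)^2-o(1))D$.

\emph{Step 3: every odd closed walk forces an overlap.} Call $r$ \emph{admissible} if it is odd and $1\le r\le m-2-2j$. Among any $j+2$ residues modulo $m$, some two have the form $i,i+r$ with $r$ admissible. Indeed, otherwise all their differences lie in $\{\pm2,\dots,\pm2j\}$. Dividing by 2 modulo $m$ would then give $j+2$ residues at pairwise cyclic distance at most $j$, which is impossible because $m>3j$.

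Let $x_0\dots x_{m-1}$ be a closed walk that visits only large cells. By the choice of $\delta$, the sum $\sum_i|S_{x_i}|$ exceeds $(j+1)a$ by $\Omega(D)$. So $\Omega(D)$ vertices belong to $S_{x_i}$ for at least $j+2$ indices $i$. With $\omega(x,y)=\sum_w\min\{p_x(w),p_y(w)\}$, we obtain
\begin{equation}\label{eq:overlap}
\sum_i\ \sum_{r\text{ admissible}}\omega(x_i,x_{i+r})\ge c
\end{equation}
for a constant $c>0$.

Closed walks that visit a small cell contribute $o(1)$ to $\tr T^m$, by Lemma~\ref{le:facts}$(iv)$. Those with $x_{i-1}=x_{i+1}$ for some $i$ contribute at most $(m/\gamma)\tr T^{m-2}=o(1)$. Sum \eqref{eq:overlap} over the remaining walks, and apply Lemma~\ref{le:facts}$(iii)$ to the part of length $m-r\ge k-1$. This gives
\begin{equation}\label{eq:sum}
c\tr T^m\le\frac mD\sum_{r\text{ admissible}}\ \sum_x\sum_yT^r(x,y)\,\omega(x,y)+o(1),
\end{equation}
where $x$ ranges over the vertices in large cells.

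\emph{Step 4: overlaps are rare.} Fix an admissible $r$, and write $m-2-2j-r=2t$. Put $g_x=\sum_yT^r(x,y)p_y=T^jPT^r\mathbf e_x$, and let $h_x$ be the entrywise minimum of $p_x$ and $g_x$. The rows of $T^r$ sum to at most 1. Together with Lemma~\ref{le:facts}$(v)$, this gives
\[
\sum_yT^r(x,y)\,\omega(x,y)\le\langle\mathbf 1,h_x\rangle\le\langle\mathbf 1,T^th_x\rangle+t\|h_x\|\le\sqrt a\,\|T^th_x\|+o(1).
\]
All entries are nonnegative, so
\[
\sum_x\|T^th_x\|^2\le\sum_{x\in V}\langle p_x,T^{2t}g_x\rangle=\tr(PT^{2j+2t}PT^r).
\]
Now \eqref{eq:tr}, \eqref{eq:sum} and Cauchy--Schwarz give $\tr T^m=O(\sqrt\eta)+o(1)$. Since $\eta$ is arbitrary, the lemma follows.
\end{pf}

\begin{Proposition}\label{pr:sigma}
Assume \eqref{eq:seq}. Let $\sigma$ be an eigenvector for the least eigenvalue $\lambda$ of $T$, with $\|\sigma\|^2=a$. Put
\[
X=\{v:\sigma(v)>0\},\quad Y=V\setminus X,\quad \alpha_X(v)=\frac{|M(v)\cap X|}D,\quad \alpha_Y(v)=\frac{|M(v)\cap Y|}D .
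\]
Then the following hold.

\noindent$(i)$ We have $\lambda\to-1$, and $|\sigma(v)|=1+o(1)$ for all but $o(D)$ vertices.

\noindent$(ii)$ Each of $X$ and $Y$ has $(\mu/2+o(1))D$ vertices and spans $o(\gamma D)$ edges.

\noindent$(iii)$ Every vertex $v$ satisfies $\alpha_X(v)-\alpha_Y(v)=(-1)^{k-1}\sigma(v)+o(1)$.
\end{Proposition}
\begin{pf}
$(i)$ The largest eigenvalue of $T$ is at least $1-b/(a\gamma)$. For each fixed odd $m>2k$, Lemma~\ref{le:trace} therefore gives $1-o(1)\le|\lambda|^{m-2k+2}\tr T^{2k-2}$. As $m$ is arbitrary, $\lambda\to-1$. Lemma~\ref{le:facts}$(iv)$ then shows that $\sigma(v)=O(1)$. With $\tau(v)=|\sigma(v)|$ we have
\begin{equation}\label{eq:energy}
\sum_{uv\in E}(\tau(u)-\tau(v))^2\le\sum_{uv\in E}(\sigma(u)+\sigma(v))^2\le\gamma a(1+\lambda)=o(\gamma D).
\end{equation}
An edge lies on $O(\gamma^{k-2})$ paths of length $k-1$. Hence $\sum_u\sum_{w\in M(u)}(\tau(u)-\tau(w))^2=o(D^2)$.

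By Markov's inequality, all but $o(D)$ vertices $u$ are full and have a full neighbor $v$ such that $\tau=\tau(u)+o(1)$ on all but $o(D)$ vertices of $M(u)\cup M(v)$. This set has $(2-o(1))D$ vertices. Since $\mu<4$, any two such sets share $\Omega(D)$ vertices. So $\tau$ is constant up to $o(1)$ outside a set of $o(D)$ vertices. As $\tau$ is bounded and $\|\tau\|^2=a$, the constant tends to 1.

$(ii)$ We have $\lambda\langle\mathbf 1,\sigma\rangle=\langle T\mathbf 1,\sigma\rangle=\langle\mathbf 1,\sigma\rangle+O(1)$. Thus $\langle\mathbf 1,\sigma\rangle=O(1)$, and $(i)$ gives the sizes. The bound on the edges follows from $(i)$ and \eqref{eq:energy}.

$(iii)$ By Lemma~\ref{le:facts}$(iii)$, $\lambda^{k-1}\sigma(v)=(T^{k-1}\sigma)(v)=D^{-1}\sum_{w\in M(v)}\sigma(w)+o(1)$. Now use $(i)$.
\end{pf}

\section{ETSs of odd size for variable-regular LDPC codes with girth 12}
In this section $k=3$, so $M(v)$ is the set of vertices at distance two from $v$. Put
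\[
q=\gamma-1,\qquad a^*=1+\gamma^2+2q^2=3\gamma^2-4\gamma+3.
\]

\begin{Theorem}\label{th:12}
There is a constant $\gamma_0$ such that the following holds for $\gamma\ge\gamma_0$. If the Tanner graph has girth at least 12, then every $(a,b)$ ETS with $b<\gamma$ and a non-bipartite normal graph satisfies
\[
a\ge3\gamma^2-4\gamma+3-b\gamma .
\]
In particular, this holds whenever $a$ is odd and $b<\gamma$.
\end{Theorem}
\begin{pf}
\emph{Step 1: counting around a path.} Let $xzy$ be a path, and let $R$ be the set of vertices that are not within distance two of $z$. Put $O_x=M(x)\setminus N(z)$ and $O_y=M(y)\setminus N(z)$. The girth of $G$ is at least 6, so these are subsets of $R$, and
\[
a-|R|=1+\gamma^2-\gamma f(z)-f(N(z)),\qquad |O_x|=q^2-qf(x)-f(N(x)\setminus\{z\}).
\]
The same formula holds for $O_y$. Adding, we get
\begin{equation}\label{eq:path}
a\ge a^*-b-q\,f(\{x,y,z\})-|O_x\cap O_y|+|R\setminus(O_x\cup O_y)|.
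\end{equation}
Suppose that $G-z$ is bipartite and $G$ is not. Then we can take $x$ and $y$ in different color classes. Hence $O_x\cap O_y=\emptyset$, and \eqref{eq:path} gives the required bound.

Now assume that there are counterexamples with $\gamma\to\infty$. By what we have just shown, none of them becomes bipartite when one vertex is deleted. Pass to a subsequence with $b/\gamma\to\beta$ and $a/\gamma^2\to\mu\le3-\beta$. Since $\mu<7/2$, Proposition~\ref{pr:sigma} applies. Write $[S]=|S|/\gamma^2$.

\emph{Step 2: expansion.} Two vertices have at most one common neighbor, so $\sum_w|N(w)\cap S|^2\le|S|(|S|+\gamma)$ for every $S\subseteq V$. Cauchy--Schwarz, as in Corr\'adi's lemma, gives the first statement below. The second follows from the first and Proposition~\ref{pr:sigma}$(ii)$.
\begin{itemize}
\item[(A)] If $[S]=\Omega(1)$ and all but $o(\gamma^3)$ of the edges starting in $S$ end in $S'$, then $[S']\ge1-o(1)$.
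\item[(B)] If no edge joins $U\subseteq X$ to $L\subseteq Y$, and $[U]=\Omega(1)$, then $[L]\le\mu/2-1+o(1)$. The same holds with $X$ and $Y$ exchanged.
\end{itemize}

Suppose that $\alpha_X(v)$ and $\alpha_Y(v)$ are both $\Omega(1)$ along a subsequence. As $M(v)$ is independent, (B) bounds each of them by $\mu/2-1+o(1)\le(1-\beta)/2+o(1)$. Their sum is $\theta(v)+o(1)\ge1-\beta-o(1)$. Therefore
\begin{equation}\label{eq:mixed}
\beta<1,\quad\mu=3-\beta,\quad\alpha_X(v),\alpha_Y(v)=\frac{1-\beta}2+o(1),\quad f(v)=b-o(\gamma).
\end{equation}
If $\beta<1$, let $Z$ be the set of vertices with $\alpha_X(v),\alpha_Y(v)>(1-\beta)/4$. If $\beta=1$, let $Z=\emptyset$. Then \eqref{eq:mixed} holds uniformly on $Z$, and $\min\{\alpha_X,\alpha_Y\}=o(1)$ uniformly outside $Z$. Proposition~\ref{pr:sigma}$(i)$ and $(iii)$ give $[Z]=o(1)$.

From now on we remove $Z$ from $X$ and $Y$, which affects none of these estimates. By Proposition~\ref{pr:sigma}$(iii)$, $[M(v)\setminus X]=o(1)$ for $v\in X$, and likewise for $Y$. If $uv$ is an edge inside $X$ or inside $Y$, then Lemma~\ref{le:facts}$(ii)$ gives $\theta(u)+\theta(v)\le\mu/2+o(1)$. Thus
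\begin{equation}\label{eq:badedge}
f(u)+f(v)\ge\frac{1+\beta}2\gamma-o(\gamma)\ge b-o(\gamma).
\end{equation}

Suppose that $\beta>0$, and let $z$ have the largest deficiency. By \eqref{eq:mixed}, $Z\subseteq\{z\}$. By \eqref{eq:badedge}, every edge inside $X$ or $Y$ contains $z$. So $G-z$ is bipartite, a contradiction.

Hence $\beta=0$. By \eqref{eq:badedge}, $X$ and $Y$ are independent. It follows that $|Z|\ge2$ and $\mu=3$. All degrees are $(1-o(1))\gamma$.

\emph{Step 3: $Z$ has at most three vertices.} Let $z,w\in Z$, and suppose that $[M(z)\cap M(w)\cap X]=\Omega(1)$ along a subsequence. No edge joins this set to $(M(z)\cup M(w))\cap Y$. By (B) and \eqref{eq:mixed}, the sets $M(z)\cap Y$ and $M(w)\cap Y$ differ in $o(\gamma^2)$ vertices. Applying (B) with the sides exchanged gives the same conclusion in $X$. The argument is symmetric in $X$ and $Y$. So, uniformly for $z,w\in Z$,
\[
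[M(z)\cap M(w)]=o(1)\qquad\text{or}\qquad[M(z)\triangle M(w)]=o(1).
\]
For large $\gamma$ the second alternative is an equivalence relation on $Z$. It has at most three classes, because $\mu=3$.

We claim that $|Z|=o(\gamma)$. Otherwise, along a subsequence, some class contains a set $Z_1$ of $\lceil\varepsilon\gamma\rceil$ vertices, where $0<\varepsilon<1/2$ is fixed. Let $S$ be the union of their neighbor sets. Any two of these sets share at most one vertex, so $[S]=\Omega(1)$. We may assume that $[S\cap X]=\Omega(1)$. Fix $z\in Z_1$. For each $w\in Z_1$, the edges starting in $N(w)$ end at $w$ or at distinct vertices of $M(w)$. So all but $o(\gamma^2)$ of them end in $M(z)$. Hence all but $o(\gamma^3)$ of the edges starting in $S\cap X$ end in $M(z)\setminus X$. Since $[M(z)\setminus X]=1/2+o(1)$, this contradicts (A) and proves the claim.

By the claim and \eqref{eq:mixed}, each $z\in Z$ has $(1/2+o(1))\gamma$ neighbors in each of $X$ and $Y$. Let $z\ne w$ be in $Z$. Apart from $o(\gamma^2)$ exceptions, a vertex of $M(z)\cap M(w)\cap Y$ is the unique common neighbor of two distinct vertices, one in $N(z)\cap X$ and one in $N(w)\cap X$. Thus $[M(z)\cap M(w)\cap Y]\le1/4+o(1)$, and $z,w$ are not equivalent. We conclude that
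\begin{equation}\label{eq:three}
|Z|\in\{2,3\},\qquad[M(z)\cap M(w)]=o(1)\quad\text{for distinct }z,w\in Z.
\end{equation}

\emph{Step 4: equality in \eqref{eq:path}.} Call a neighbor of $z\in Z$ \emph{clean} if it is full, lies outside $Z$, and has no other neighbor in $Z$. All but $o(\gamma)$ neighbors of $z$ are clean. For clean neighbors $x\in X$ and $y\in Y$ we have $O_x\subseteq X\cup Z$ and $O_y\subseteq Y\cup Z$. Hence $O_x\cap O_y\subseteq Z\setminus\{z\}$.

If $b\ge1$, choose $z\in Z$ with $f(z)\le b/2$. Then \eqref{eq:path} gives $a\ge a^*-b-qb/2-2\ge a^*-b\gamma$, a contradiction. So $b=0$ and $a^*-|Z|+1\le a<a^*$.

The number $\gamma(|X|-|Y|)$ is the difference between the numbers of edges from $Z$ to $X$ and from $Z$ to $Y$. This difference is $o(\gamma)$, so $|X|=|Y|$. If $|Z|=3$, then $a$ is odd, so $\gamma$ is even and $a^*$ is odd. For both values of $|Z|$ we thus have $a=a^*-|Z|+1$. Now \eqref{eq:path} forces
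\[
O_x\cap O_y=Z\setminus\{z\},\qquad O_x\cup O_y=R
\]
for every $z\in Z$ and all its clean neighbors $x\in X$ and $y\in Y$. In particular, the vertices of $Z$ are pairwise at distance three, and all their neighbors are clean.

Fix $z\in Z$ and put $p=|N(z)\cap X|$. For each $x\in N(z)\cap X$ we have $O_x=R\setminus Y$. Call the $q^2$ elements of this set \emph{points}. Call the sets $N(u)\setminus\{x\}$, for $u\in N(x)\setminus\{z\}$, the \emph{lines of direction} $x$. Each direction partitions the points into $q$ lines of size $q$. Two lines of different directions share at most one point, and hence exactly one.

\emph{Step 5: the two remaining cases.} Let $Z=\{z,w,w'\}$. The points $w$ and $w'$ are at distance three, so no line contains both. The lines through $w$ therefore meet the lines through $w'$ in $p(p-1)$ distinct points, all in $M(w)\cap M(w')$. This contradicts \eqref{eq:three}.

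Let $Z=\{z,w\}$. The vertex $w$ lies in $O_v$ for every $v\in N(z)$, so all its neighbors are in $M(z)$. A vertex of $R\cap X$ has $p$ neighbors in $M(z)$, and thus $\gamma-p$ neighbors in $R\cap Y$. Symmetrically, a vertex of $R\cap Y$ has $p$ neighbors in $R\cap X$. Both sets have $q^2-1$ vertices, so $p=\gamma/2$ and $q=2p-1$.

Put $X_1=R\cap X\cap M(w)$ and $X_2=(R\cap X)\setminus X_1$, and define $Y_1,Y_2$ in the same way. The set $X_1$ consists of the other points on the lines through $w$. So $|X_1|=p(q-1)=(q^2-1)/2$, and all four sets have $2p(p-1)$ vertices. Since $M(w)$ is independent, no edge joins $X_1$ to $Y_1$. Hence each vertex of $Y_1$ has $p$ neighbors in $X_2$. By counting edges, each vertex of $X_2$ then has $p$ neighbors in $Y_1$.

Take $v\in X_2$. A line through $v$ misses $w$ and meets $X_1$ in exactly $p-1$ points. So it contains $p$ points of $X_2$. This gives $p(p-1)$ paths of length two from $v$ to $X_2\setminus\{v\}$ through $M(z)$. There are another $p(p-1)$ through $Y_1$. But $X_2\setminus\{v\}$ has only $2p(p-1)-1$ vertices. Two of these paths have the same end, so $G$ has a 4-cycle. This contradiction completes the proof.
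\end{pf}

The construction below shows that the bound cannot be raised even by one. It uses an affinely regular polygon, together with the classical fact that sums of two points on a conic rarely coincide.

\begin{Proposition}\label{pr:12}
Let $q=\gamma-1$ be a prime power. With girth at least 12, there is an ETS with $b=\gamma-2$ and odd size $a^*-b\gamma$. If $q\equiv1\pmod4$, there is also one with $b=0$ and odd size $a^*$.
\end{Proposition}
\begin{pf}
For the first statement, subdivide one edge of the incidence graph of a projective plane of order $q$. This gives $b=\gamma-2$ and $a=2(q^2+q+1)+1=a^*-b\gamma$.

For the second, regard $\mathbb F_{q^2}$ as an affine plane over $\mathbb F_q$. Label the direction of a nonzero vector $u$ by $u^{q-1}$. This identifies the directions with the $(q+1)$th roots of unity. Let $S$ be the subgroup of these roots of order $p=(q+1)/2$. Since $p$ is odd, $-1\notin S$. We need two properties of $S$.
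\begin{itemize}
\item[(1)] For distinct $s,t\in S$, the direction of $s-t$ is $(s^{-1}-t^{-1})/(s-t)=-1/(st)$, which is not in $S$.
\item[(2)] If $s+t=s'+t'$ with all four elements in $S$, then $\{s,t\}=\{s',t'\}$. Indeed, $s+t\ne0$, and raising to the power $q$ gives $(s+t)/(st)=(s'+t')/(s't')$. So $st=s't'$, and the two pairs are the roots of the same quadratic.
\end{itemize}

Let $H$ have as its vertices the directions in $S$, the $pq$ lines with these directions, and the $q^2$ points. Join each line to its direction and to its points. Take two copies of $H$. Join a point $u$ of the first copy to a point $v$ of the second whenever $u+v\in S$. Finally, join a new vertex $z$ to all $2p$ direction vertices. The resulting graph $G$ is $(q+1)$-regular and has $1+2p+2pq+2q^2=a^*$ vertices.

The graph $G-z$ is bipartite. The graph $H$ has no 4-cycle, as it is a subgraph of the incidence graph of a projective plane. A 4-cycle of $G-z$ that meets both copies consists either of a line and three points, or of four points. These are excluded by (1) and (2), respectively. Any two neighbors of $z$ are at distance at least four in $G-z$. So $G$ has girth at least 6.
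\end{pf}

In graph terms, $a^*=M_0+(\gamma-1)^2$. For large $\gamma$, a $\gamma$-regular graph of girth 6 is therefore bipartite if its order exceeds the Moore bound by less than $(\gamma-1)^2$. This threshold is exact for infinitely many $\gamma$. Theorem~\ref{th:12} does not cover small $\gamma$, but it agrees with the computations reported in \cite{Eze}: the least odd order of a 4-regular graph of girth 6 is $35=a^*$.

\section{ETSs of odd size for variable-regular LDPC codes with girth $4k\ge12$}

\begin{Theorem}\label{th:4k}
For every $k\ge3$ and $\varepsilon>0$ there is a constant $\gamma_0(k,\varepsilon)$ such that the following holds for $\gamma\ge\gamma_0(k,\varepsilon)$. If the Tanner graph has girth at least $4k$, then every $(a,b)$ ETS with $b<\gamma$ and a non-bipartite normal graph satisfies
\[
a\ge\Big(3-\frac b\gamma-\varepsilon\Big)\gamma^{k-1}.
\]
In particular, this holds whenever $a$ is odd and $b<\gamma$.
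\end{Theorem}
\begin{pf}
Suppose that there are counterexamples with $\gamma\to\infty$. A subsequence satisfies \eqref{eq:seq}, so Proposition~\ref{pr:sigma} applies. Define
\[
\pi(v)=2\min\{\alpha_X(v),\alpha_Y(v)\}=\theta(v)-|\sigma(v)|+o(1).
\]
Then $\|\pi\|^2=o(D)$. We show that $\pi(v)=o(1)$ at every vertex.

Suppose that $v$ has neighbors $u\in X$ and $u'\in Y$ with $\pi(u),\pi(u')\le\varepsilon/2$. By Proposition~\ref{pr:sigma}$(iii)$, $M(u)$ has at most $(\varepsilon/4+o(1))D$ vertices on one side, and $M(u')$ has at most that many on the other. Hence $|M(u)\cap M(u')|\le(\varepsilon/2+o(1))D$. Both sets avoid $M(v)$, so
\[
\frac aD\ge\theta(v)+\theta(u)+\theta(u')-\frac\varepsilon2-o(1)\ge3-\frac b\gamma-\frac\varepsilon2-o(1).
\]
This is a contradiction. Thus the neighbors $u$ of $v$ with $\pi(u)\le\varepsilon/2$ all lie on one side.

The vertex $v$ has at most $(2\gamma/\varepsilon)(T\pi)(v)$ other neighbors, and $|\sigma|\le2$ everywhere for large $\gamma$. Therefore
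\[
|\sigma(v)|\ge|(T\sigma)(v)|\ge(T|\sigma|)(v)-\frac8\varepsilon(T\pi)(v).
\]
Now $|\sigma|=\theta-\pi+o(1)$ and $T\theta=\theta+o(1)$ entrywise. It follows that $\pi\le(1+8/\varepsilon)T\pi+o(1)$ entrywise. Iterating $k-1$ times and using Lemma~\ref{le:facts}$(iv)$, we obtain
\[
\pi(v)\le(1+8/\varepsilon)^{k-1}\|T^{k-1}\mathbf e_v\|\,\|\pi\|+o(1)=o(1).
\]

Since $G$ is not bipartite, some edge $uv$ lies inside $X$ or inside $Y$. The sets $M(u)$ and $M(v)$ are disjoint. Apart from $o(D)$ vertices they lie on the same side, which has $a/2+o(D)$ vertices. Hence
\[
\frac aD\ge2(\theta(u)+\theta(v))-o(1)\ge4-\frac{2b}\gamma-o(1)\ge3-\frac b\gamma-o(1).
\]
This contradicts the choice of the sequence.
\end{pf}

Taking $b=0$ and using Lemma~\ref{le:basic}$(iii)$ gives the following.

\begin{Corollary}
Fix $k\ge3$ and let $\gamma\to\infty$. A non-bipartite $\gamma$-regular graph of girth at least $2k$ has at least $(\frac32-o(1))M_0$ vertices. In a variable-regular LDPC code with girth at least $4k$, a codeword of odd weight has weight at least $(\frac32-o(1))M_0$.
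\end{Corollary}

\section{Conclusion}
We have studied trapping sets of odd size with fewer than $\gamma$ unsatisfied check nodes. For girth at least 8 we determined the least $b$ at every size and for every $\gamma\ge3$. For girth at least 12 and large $\gamma$ we proved $a\ge3\gamma^2-4\gamma+3-b\gamma$, which is attained for infinitely many $\gamma$ at $b=0$ and at $b=\gamma-2$. For girth at least $4k$, with $k\ge3$ fixed and $\gamma\to\infty$, we proved $a\ge(3-b/\gamma-o(1))\gamma^{k-1}$. We give no explicit threshold on $\gamma$ in the last two results. We do not know whether Theorem~\ref{th:12} holds for every $\gamma\ge3$, or whether the constant 3 is best possible at $b=0$ when $k\ge4$.

\end{document}
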